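\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Equilibrium in a Capacity Expansion Game with Heterogeneous Producers: Existence and Uniqueness under Curvature Bounds on the Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a game in which $N+1$ renewable producers install capacity irreversibly over a finite horizon, and interact through the electricity price and the cost of installation. Hubert, Lolas and Sircar proved existence and uniqueness for its large-population approximation with identical producers. We treat the game itself, with arbitrary initial capacities and a decreasing $C^2$ price function $P$, which may be random. If $y|P''(y)|<(N+2)|P'(y)|$ holds uniformly on an explicit interval, the first-order system has exactly one solution. This solution is the unique open-loop Nash equilibrium if, in addition, revenue is concave or the largest market share is below an explicit bound. The constant $N+2$ cannot be increased. We also prove existence and uniqueness for the deterministic heterogeneous mean field game of the same authors, for convex prices with concave revenue, every $N\geq2$, and every initial distribution with finite positive mean. For a linear price, both equilibria are explicit linear combinations of solutions to the homogeneous model.
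\end{abstract}

\section{Introduction}

Solar and wind capacity is being built by investors of very different sizes, from households to national utilities. Each new plant lowers the price earned by existing plants, and simultaneous projects compete for equipment and labor. A large incumbent bears much more of the first effect than an entrant does, so the two should not invest alike. To forecast how such a market develops, one needs a model that keeps these differences and that has exactly one equilibrium.

Much of the recent literature uses mean field games (MFGs) for this purpose. Alasseur, Basei, Bertucci and Cecchin (2023) \cite{ABBC} analyze subsidies in a competitive model of renewable capacity. Escribe, Garnier and Gobet (2024) \cite{EGG} add long-term uncertainty and risk aversion, and show that Nash equilibria converge to the mean field solution. Existence and uniqueness of a mean field equilibrium are proved by Calvia, Federico, Ferrari and Gozzi (2024) \cite{CFFG} for isoelastic prices, and by Campi and Wu (2026) \cite{CW} for reversible investment with common noise. In the last two limit models, revenue is linear in a producer's own capacity, so size has no effect on investment.

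Our starting point is the model of Hubert, Lolas and Sircar (2025) \cite{HLS}, a game between $N+1$ producers with crowding in both price and installation cost. Their main result, \cite[Proposition 3.1]{HLS}, gives existence and uniqueness for a system of two ordinary differential equations when the price is Lipschitz and decreasing. That system describes identical producers who neglect their own price impact. For heterogeneous producers they introduce an MFG that retains this impact, derive properties of the value function, and compute equilibria numerically. They do not prove existence or uniqueness for this MFG or for the finite game. We prove the following.

\begin{enumerate}
\item[$(i)$] \emph{The finite game} (Theorem \ref{thm:main}). Let the price be $C^2$, decreasing, and possibly random. If $y|P''|<(N+2)|P'|$ uniformly on an explicit interval, the first-order system has exactly one solution, however the initial capacity is divided. It is the unique open-loop Nash equilibrium if also $yP''\leq(1+\gamma)|P'|$ there, where $1/\gamma$ is the largest initial market share. The constant $N+2$ is optimal for every $N$ (Proposition \ref{prop:sharp}).
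\item[$(ii)$] \emph{The homogeneous approximation} (Proposition \ref{prop:limit}). If $P'$ is bounded away from zero on that interval, total capacity in any Nash equilibrium is within $O(1/N)$ of the homogeneous solution of \cite{HLS}, uniformly in the initial shares.
\item[$(iii)$] \emph{The heterogeneous MFG} (Theorem \ref{thm:mfg}). In the deterministic model, let $P$ be $C^2$ and convex, with $P'<0$ and concave revenue. Then there is exactly one equilibrium for every $N\geq2$ and every initial distribution with finite positive mean. This covers both price functions used in \cite{HLS}.
\end{enumerate}
For a linear price, we also express both heterogeneous equilibria explicitly through homogeneous ones (Corollaries \ref{cor:linear} and \ref{cor:linearmfg}).

Among finite investment games, the closest work is by Steg (2012) \cite{Steg}. He obtains a unique open-loop equilibrium from arbitrary initial capacities when investment is a singular control with linear cost; there, only the smallest firms invest. We also order firms by size, but with crowding costs firms of different sizes invest at the same time. Fershtman and Muller (1984) \cite{FM} prove existence in a capital accumulation game of infinite duration. The method of Rosen (1965) \cite{Rosen}, in the form given by Goodman (1980) \cite{Goodman}, would yield uniqueness in our finite game when $0\leq yP''\leq2|P'|$. Our condition extends to the threshold $(N+2)P'+yP''<0$ of the \emph{static} Cournot game, for which see Kolstad and Mathiesen (1987) \cite{KM}.

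The main difficulty is that irreversibility binds at different times for different producers, so their first-order conditions cannot simply be added. We use instead the variables $z^i=x^i+\sum_j\max(x^i,x^j)$, where $x^j$ is the capacity of producer $j$. Sums of this kind appear in serial cost sharing, see Moulin and Shenker (1992) \cite{MS} and de Frutos (1998) \cite{dF}. Each $z^i$ turns out to solve the homogeneous system, with the price function replaced by its tangent at the current total capacity. A sign-multiplier estimate, in the manner of Brezis and Strauss (1973) \cite{BS}, then gives a contraction in $L^1$.

The MFG needs a different argument. With an inverse price, its revenue satisfies neither the monotonicity condition of Lasry and Lions (2007) \cite{LL} nor the displacement monotonicity of Ahuja (2016) \cite{Ahuja} and Gangbo, M\'esz\'aros, Mou and Zhang (2022) \cite{GMMZ}. Graber and Matter (2024) \cite{GM} treat a different MFG of controls in which both conditions may fail. We start from the usual displacement identity, and absorb the term with the wrong sign by a Hardy-type inequality that holds along equilibria.

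Section \ref{sec:model} states the model, and Section \ref{sec:hom} revisits the homogeneous system. Section \ref{sec:het} solves the finite game, Section \ref{sec:mfg} treats the MFG, and Section \ref{sec:end} lists what remains open.

\section{Model formulation}\label{sec:model}

Fix $N\geq1$ and positive constants $T,r,\delta,h,c,\alpha,\beta$. They are the horizon, the discount and depreciation rates, the yearly production hours, the production and installation costs, and the crowding sensitivity. Producer $i\in\{0,\dots,N\}$ chooses an installation rate $\nu^i\geq0$, and its capacity follows
\[
\dot x^i_t=-\delta x^i_t+\nu^i_t .
\]
The aggregates are $X=\sum_jx^j$ and $K=\sum_j\nu^j$. Initial capacities are deterministic and labelled so that $0\leq x^0_0\leq\dots\leq x^N_0$, with $X_0>0$.

We work on a filtered probability space satisfying the usual conditions. All processes are progressively measurable, and we identify those that agree $\mathrm dt\otimes\mathrm d\mathbb P$-almost everywhere. The price $P_t(y)=P_t(\omega,y)$ is $C^2$ and non-increasing in $y>0$. We assume that $P,P',P''$ are bounded, uniformly in $(t,\omega)$, on compact subsets of $(0,\infty)$. This allows seasonal demand, or a price $P(\lambda_ty)$ with a random load factor $\lambda_t\leq 1$ bounded away from zero. By the \emph{deterministic model} we mean that of \cite[Section 2]{HLS}: the filtration is trivial and $P$ does not depend on $t$.

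Admissible controls are bounded non-negative processes. A \emph{Nash equilibrium} is an admissible profile in which each $\nu^i$ maximizes
\[
J_i=\E\int_0^T\e^{-rt}\Big(h\big(P_t(X_t)-c\big)x^i_t-\nu^i_t(\alpha+\beta K_t)\Big)\dd t,
\]
the processes $\nu^j$, $j\neq i$, being held fixed.

For a bounded process $f$, representing marginal revenue, define the costate
\[
\U[f]_t=h\,\E\bigg[\int_t^T\e^{-(r+\delta)(s-t)}(f_s-c)\dd s\,\bigg|\,\mathcal F_t\bigg],
\]
in its right-continuous version. If $k$ is bounded, $\dot\xi=-\delta\xi+k$ and $\xi_0=0$, then Fubini's theorem gives
\begin{equation}\label{eq:dual}
h\,\E\int_0^T\e^{-rt}(f_t-c)\xi_t\dd t=\E\int_0^T\e^{-rt}\,\U[f]_t\,k_t\dd t .
\end{equation}
Hence the derivative of $J_i$ in the direction $\nu'-\nu^i$ is
\begin{equation}\label{eq:deriv}
\E\int_0^T\e^{-rt}\big(u^i_t-\alpha-\beta K_t-\beta\nu^i_t\big)(\nu'_t-\nu^i_t)\dd t,\qquad u^i=\U\big[P(X)+x^iP'(X)\big].
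\end{equation}
It is non-positive for all $i$ and all admissible $\nu'$ if and only if
\begin{equation}\label{eq:FB}
\beta\nu^i=(u^i-\alpha-\beta K)^+,\qquad i=0,\dots,N.
\end{equation}
Every Nash equilibrium therefore solves this \emph{first-order system}.

Finally, set
\[
\bar P=\max\Big\{c,\ \sup_{t,\omega}P_t(X_0\e^{-\delta T})\Big\},\qquad
\bar k=\frac{h(\bar P-c)}{\beta(r+\delta)},\qquad
I=\Big[X_0\e^{-\delta T},\ 2X_0+\frac{2\bar k}{\delta}\Big].
\]
These depend neither on $N$ nor on how $X_0$ is divided. For every admissible profile, $X_t\geq X_0\e^{-\delta T}$ and so $u^i\leq\beta\bar k$. For a solution of \eqref{eq:FB}, $K_t>0$ implies $\beta K_t<u^i_t$ for some $i$. Thus $K\leq\bar k$ and $X\leq X_0+\bar k/\delta$.

\section{Homogeneous producers}\label{sec:hom}

We say that a process $z$, with deterministic $z_0$, is \emph{driven by} a bounded process $f$ if
\begin{equation}\label{eq:driven}
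\dot z_t=-\delta z_t+\frac1\beta\big(\U[f]_t-\alpha\big)^+ .
\end{equation}
The homogeneous system of \cite{HLS} asks for a process $z$ driven by $P(z)$. We will need its well-posedness for more general drivers. The next statement contains \cite[Proposition 3.1]{HLS}.

\begin{proposition}\label{prop:scalar}
Let $a\geq0$. Let $f_t(y)$ be continuous and non-increasing in $y\geq a\e^{-\delta T}$, and uniformly bounded for bounded $y$. Then exactly one process $z$ starts from $a$ and is driven by $f_t(z_t)$.
\end{proposition}

Uniqueness comes from the following lemma, which we use throughout.

\begin{lemma}\label{lem:comp}
Let $z$ and $\tilde z$ be driven by $f$ and $\tilde f$, and put $\zeta_t=\e^{\delta t}(z_t-\tilde z_t)$.
\begin{enumerate}
\item[$(i)$] If $b\geq\zeta_0$ is a constant and $f\leq\tilde f$ on $\{\zeta>b\}$, then $\zeta\leq b$.
\item[$(ii)$] If $\zeta_0=0$, then $\E\int_0^T\e^{-(r+\delta)t}(f_t-\tilde f_t)\operatorname{sgn}(\zeta_t)\dd t\geq0$.
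\end{enumerate}
The same holds if $\alpha$ in \eqref{eq:driven} is replaced by a bounded process common to $z$ and $\tilde z$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Let $k=\dot z+\delta z$, and define $\tilde k$ likewise. Then $(\U[f]-\U[\tilde f])(k-\tilde k)\geq\beta(k-\tilde k)^2$. Let $\psi$ be $C^1$ and non-decreasing, with $\psi(\zeta_0)=0$. Applying \eqref{eq:dual} to $\xi_t=\e^{-\delta t}\psi(\zeta_t)$ gives
\[
h\,\E\int_0^T\e^{-(r+\delta)t}(f_t-\tilde f_t)\psi(\zeta_t)\dd t\geq\beta\,\E\int_0^T\e^{-rt}\psi'(\zeta_t)(k_t-\tilde k_t)^2\dd t .
\]
For $(i)$, take $\psi(y)=((y-b)^+)^2$. The left side is non-positive, so $\psi'(\zeta)(k-\tilde k)=0$. Hence $\psi(\zeta_t)$ is constant, and equal to zero. For $(ii)$, take $\psi(y)=\tanh(ny)$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scalar}]
Uniqueness is Lemma \ref{lem:comp}$(i)$ with $b=0$. For existence, note that $f$ is bounded above, and choose $M>h(\sup f-c)^+/(\beta(r+\delta))$. For processes $0\leq k\leq M$, with $\dot z=-\delta z+k$ and $z_0=a$, consider
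\begin{equation}\label{eq:potential}
\E\int_0^T\e^{-rt}\bigg(h\int_a^{z_t}\big(f_t(y)-c\big)\dd y-\alpha k_t-\frac\beta2k_t^2\bigg)\dd t .
\end{equation}
This functional is concave and continuous on a closed, bounded, convex subset of $L^2$, so it has a maximizer. By \eqref{eq:dual}, the maximizer satisfies $k=\min\{M,(\U[f(z)]-\alpha)^+/\beta\}$. The choice of $M$ makes the second term the smaller one.
\end{proof}

For $a>0$, we write $\hat X[a]$ for the process that starts from $a$ and is driven by $P(\hat X[a])$.

\section{Heterogeneous producers}\label{sec:het}

We now return to the finite game, and make no approximation.

\subsection{Theoretical results}

\begin{assumption}\label{ass:main}
There is $\kappa>0$ such that, for all $(t,\omega)$ and all $y\in I$,
\[
|P'_t(y)|-\frac{y|P''_t(y)|}{N+2}\geq\kappa .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold, and put $\gamma=X_0/x^N_0\in[1,N+1]$.
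\begin{enumerate}
\item[$(i)$] The system \eqref{eq:FB} has exactly one solution. In particular, there is at most one Nash equilibrium.
\item[$(ii)$] If moreover $yP''_t(y)\leq(1+\gamma)|P'_t(y)|$ for all $(t,\omega)$ and $y\in I$, this solution is a Nash equilibrium.
\end{enumerate}
\end{theorem}

The condition in $(ii)$ is automatic for identical producers, since then $\gamma=N+1$. It also holds for any initial capacities if the revenue $yP_t(y)$ is concave, which is the standing assumption of \cite[Section 4]{HLS}. Linear and inverse prices are thus covered for every $N\geq1$. In the deterministic model, \emph{any} $C^2$ price with $P'<0$ gives exactly one Nash equilibrium once the largest share is small enough that $\max_I y|P''|/|P'|<1+\gamma$.

The proof rests on a change of variables. For $x\in\mathbb R^{N+1}$, let
\[
(Rx)^i=(i+2)x^i+\sum_{j>i}x^j,\qquad w_i=\frac1{(i+1)(i+2)},\qquad\text{so that}\quad\sum_{i=0}^Nw_i=1-\frac1{N+2}.
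\]
The map $R$ is triangular and invertible. With $z=Rx$ and $X=\sum_jx^j$, we have
\begin{equation}\label{eq:ids}
z^{i+1}-z^i=(i+2)(x^{i+1}-x^i),\qquad z^i-X=(i+1)x^i-\sum_{j<i}x^j .
\end{equation}
Also $w_iz^i=\frac1{i+1}\sum_{j\geq i}x^j-\frac1{i+2}\sum_{j>i}x^j$, which telescopes to
\begin{equation}\label{eq:tail}
\sum_{j\geq i}w_jz^j=\frac1{i+1}\sum_{j\geq i}x^j .
\end{equation}
In particular $X=\sum_jw_jz^j$. We put $a=(a_0,\dots,a_N)=Rx_0$ and
\[
F^i_t(z)=P_t(X)+P'_t(X)(z^i-X),\qquad\text{where }X=\sum_jw_jz^j .
\]

\begin{lemma}\label{lem:rank}
A process $x$ is the capacity vector of a solution to \eqref{eq:FB} if and only if $z=Rx$ starts from $a$ and each $z^i$ is driven by $F^i(z)$. In that case $x^0\leq\dots\leq x^N$ and $\nu^0\geq\dots\geq\nu^N$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
We begin with an algebraic fact. Suppose that numbers $u^0\geq\dots\geq u^N$ and $\nu^i$ satisfy \eqref{eq:FB} with $K=\sum_j\nu^j$. We claim that
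\begin{equation}\label{eq:alg}
\beta(R\nu)^i=(U^i-\alpha)^+,\qquad\text{where }U^i=(i+1)u^i-\sum_{j<i}u^j .
\end{equation}
Indeed, let $v^j=u^j-\alpha-\beta K$. Since $\beta K=\sum_j(v^j)^+$,
\[
U^i-\alpha=(i+1)v^i+(v^i)^++\sum_{j<i}(v^j)^-+\sum_{j>i}(v^j)^+ .
\]
If $v^i\geq0$, the first sum vanishes and the right side equals $\beta(R\nu)^i\geq0$. If $v^i<0$, the second sum vanishes and the first is at most $-iv^i$. Then $U^i-\alpha<0$ and $(R\nu)^i=0$. This proves \eqref{eq:alg}. Moreover, if $u^j=\U[P(X)+x^jP'(X)]$ for all $j$, then $U^i=\U[F^i(Rx)]$, by \eqref{eq:ids} and because $\U$ is affine.

Now take a solution of \eqref{eq:FB}. Lemma \ref{lem:comp}$(i)$, with $\alpha+\beta K$ in place of $\alpha$ and $b=0$, gives $x^i\leq x^{i+1}$. As $P'\leq0$, it follows that $u^i\geq u^{i+1}$ and $\nu^i\geq\nu^{i+1}$. By \eqref{eq:alg}, $z^i$ is driven by $F^i(z)$.

Conversely, let each $z^i$ start from $a_i$ and be driven by $F^i(z)$. Lemma \ref{lem:comp}$(i)$ gives $z^i\leq z^{i+1}$, so $x=R^{-1}z$ is ordered by \eqref{eq:ids}. The processes $u^i=\U[P(X)+x^iP'(X)]$ are therefore non-increasing in $i$. Let $K$ be the unique root of $\beta K=\sum_j(u^j-\alpha-\beta K)^+$, which is a continuous function of $u$, and define $\nu$ by \eqref{eq:FB}. Then $\nu$ is admissible, and $R\nu=\dot z+\delta z$ by \eqref{eq:alg}. Hence $\dot x=-\delta x+\nu$.
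\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: a set containing all solutions.} Let $\bar z$ start from $a_0=X_0+x^0_0$ and be driven by the constant $\bar P$. Then $\bar z\leq2X_0+\bar k/\delta$. Let $\mathcal C$ be the set of processes $z$ such that, for all relevant $i$,
\[
z^i_t\geq a_i\e^{-\delta t},\qquad z^0_t\leq\bar z_t,\qquad0\leq z^{i+1}_t-z^i_t\leq(a_{i+1}-a_i)\e^{-\delta t}.
\]
This set is convex, contains $a\e^{-\delta t}$, and is complete for the norm
\[
\|z\|=\E\int_0^T\e^{-(r+\delta)t}\sum_iw_i|z^i_t|\dd t .
\]
If $x$ comes from a solution of \eqref{eq:FB}, then $Rx\in\mathcal C$. Indeed, the bounds on the gaps follow from \eqref{eq:ids} and the orderings in Lemma \ref{lem:rank}. The bound $z^0\leq\bar z$ follows from Lemma \ref{lem:comp}$(i)$, since $F^0(Rx)=P(X)+x^0P'(X)\leq\bar P$.

For any $z\in\mathcal C$, with $X=\sum_iw_iz^i$, we have
\[
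z^0_t-X_t=\frac{z^0_t}{N+2}-\sum_iw_i(z^i_t-z^0_t)\geq\e^{-\delta t}(a_0-X_0)\geq0 .
\]
Thus $X_0\e^{-\delta t}\leq X_t\leq z^0_t\leq z^i_t$. Consequently
\begin{equation}\label{eq:key}
X\in I\qquad\text{and}\qquad\sum_iw_i|z^i-X|=\frac X{N+2}.
\end{equation}

\emph{Step 2: a map from $\mathcal C$ to itself.} Let $L$ be the supremum of $|P'_t(y)|$ over $(t,\omega)$ and $y\in I$, and put $G^i(z)=F^i(z)+Lz^i$. Given $z\in\mathcal C$, Proposition \ref{prop:scalar} provides a unique $y^i$ that starts from $a_i$ and is driven by $f^i=G^i(z)-Ly^i$. Set $\Gamma z=y$.

Clearly $y^i_t\geq a_i\e^{-\delta t}$. On $\{y^0>\bar z\}$ we have $f^0\leq F^0(z)\leq\bar P$, so $y^0\leq\bar z$ by Lemma \ref{lem:comp}$(i)$. Next,
\[
f^{i+1}-f^i=\big(L-|P'(X)|\big)(z^{i+1}-z^i)-L(y^{i+1}-y^i).
\]
This is non-negative where $y^{i+1}<y^i$, and non-positive where $y^{i+1}-y^i>(a_{i+1}-a_i)\e^{-\delta t}$. Two more applications of Lemma \ref{lem:comp}$(i)$ give $y\in\mathcal C$. By Step 1 and Lemma \ref{lem:rank}, the fixed points of $\Gamma$ correspond exactly to the solutions of \eqref{eq:FB}.

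\emph{Step 3: contraction.} Let $z,\tilde z\in\mathcal C$. Lemma \ref{lem:comp}$(ii)$, applied to each coordinate, gives
\[
L\|\Gamma z-\Gamma\tilde z\|\leq\|G(z)-G(\tilde z)\| .
\]
The derivative of $G^i$ at $z$ in a direction $\xi\in\mathbb R^{N+1}$ is
\[
\mathrm dG^i(z)\xi=\big(L-|P'(X)|\big)\xi^i+P''(X)(z^i-X)\sum_jw_j\xi^j .
\]
By \eqref{eq:key} and Assumption \ref{ass:main}, at every point of $\mathcal C$,
\[
\sum_iw_i|\mathrm dG^i(z)\xi|\leq\Big(L-|P'(X)|+\frac{X|P''(X)|}{N+2}\Big)\sum_iw_i|\xi^i|\leq(L-\kappa)\sum_iw_i|\xi^i| .
\]
Integrating along the segment from $\tilde z$ to $z$ yields $\|\Gamma z-\Gamma\tilde z\|\leq(1-\kappa/L)\|z-\tilde z\|$. Banach's theorem proves $(i)$.

\emph{Step 4: verification.} The condition in $(ii)$ is a generalized concavity of the kind used in static Cournot games by Ewerhart (2014) \cite{Ewerhart}. Consider the solution of \eqref{eq:FB}. Since $\nu^N$ is the smallest rate, $\gamma\nu^N\leq K$. As $\gamma x^N_0=X_0$, we get $\gamma x^i_t\leq\gamma x^N_t\leq X_t$ for all $i$ and $t$.

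Let producer $i$ deviate to $\nu'$. Along the segment from $\min(\nu',\bar k)$ to $\nu'$, the derivative of $J_i$ is non-positive, by \eqref{eq:deriv} and $u^i\leq\beta\bar k$. We may therefore assume $\nu'\leq\bar k$, and then total capacity stays in $I$.

Fix $(t,\omega)$. Let $x$ and $x'$ be the capacities of producer $i$ before and after the deviation, and put $\tau=(x'-x)/X$ and $d=|P'(X)|$. We claim that
\begin{equation}\label{eq:tangent}
x'P\big(X(1+\tau)\big)-xP(X)-\big(P(X)-dx\big)(x'-x)\leq0 .
\end{equation}
For $x'=0$ the left side is $-dx^2$. If $x'>0$, then $1+\gamma\tau>0$ because $\gamma x\leq X$. By hypothesis $y^{1+\gamma}|P'(y)|$ is non-decreasing on $I$. Together with Bernoulli's inequality, this gives, for either sign of $\tau$,
\[
P\big(X(1+\tau)\big)-P(X)\leq\frac{dX}\gamma\big((1+\tau)^{-\gamma}-1\big)\leq-\frac{dX\tau}{1+\gamma\tau}.
\]
The left side of \eqref{eq:tangent} is thus at most
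\[
dX\tau\Big(x-\frac{x'}{1+\gamma\tau}\Big)=\frac{dX\tau^2(\gamma x-X)}{1+\gamma\tau}\leq0 .
\]
By \eqref{eq:tangent} and the convexity of the installation cost in $\nu^i$, the gain from the deviation is at most \eqref{eq:deriv}. That quantity is non-positive, which proves $(ii)$.
\end{proof}

The same variables describe when each producer invests. The next result is a heterogeneous counterpart of \cite[Lemma 3.3]{HLS}, and applies to linear and inverse prices.

\begin{proposition}\label{prop:window}
In the deterministic model, let $P$ be convex with $P'<0$, and let $y|P'(y)|/P(y)$ be non-decreasing where $P>0$. For any solution of \eqref{eq:FB}, the sets $\{t:\nu^i_t>0\}$ are intervals, possibly empty, and they shrink as $i$ increases.
\end{proposition}

\begin{proof}
By \eqref{eq:alg} the rates are continuous, and by Lemma \ref{lem:rank} the sets are nested. Fix $i$, and write $F_t=F^i(z_t)$, $U=\U[F]$ and $c'=c+(r+\delta)\alpha/h$. Then $\{\nu^i>0\}=\{U>\alpha\}$, and
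\begin{equation}\label{eq:Udot}
\dot U=(r+\delta)(U-\alpha)-h(F-c').
\end{equation}
Let $S$ be the closed set $\{U\leq\alpha,\ F\geq c'\}$. Take $t\in S$ with $t<T$, and put $d=|P'(X_t)|$. At this time $\dot z^i=-\delta z^i$, $\dot X\geq-\delta X$ and $0\leq d(z^i-X)<P(X)$. The hypothesis gives $XP''(X)\leq d+Xd^2/P(X)$. Therefore
\[
\dot F_t=-d\dot z^i+P''(X)(z^i-X)\dot X\geq\delta\big(dz^i-XP''(X)(z^i-X)\big)>0 .
\]
By \eqref{eq:Udot}, $S$ contains a right neighborhood of $t$. Being closed, it contains $[t,T]$. If $U$ reaches $\alpha$ from above at time $t$, then $\dot U_t\leq0$, so $t\in S$. Installation therefore never resumes.
\end{proof}

\subsection{Sharpness of the constant}

\begin{proposition}\label{prop:sharp}
Let $N\geq1$ and $\rho>N+2$. There is a deterministic model with identical producers and at least two Nash equilibria, in which $P$ is Lipschitz, $P'<0$ and $0\leq yP''\leq\rho|P'|$.
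\end{proposition}

\begin{proof}
Put $n=N+1$. Decreasing $\rho$ if necessary, assume $n+1<\rho<2n$. Choose $\varepsilon\in(0,\frac12)$ so small that
\begin{equation}\label{eq:eps}
1-\frac{N(1-\varepsilon)}{n(1+2\varepsilon)}\leq\frac2\rho .
\end{equation}
Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $[1-\varepsilon,1+\varepsilon]$ and to $0$ outside $[1-2\varepsilon,1+2\varepsilon]$. Define $P$ by $P(1)=2$ and $P'(y)=-\exp(-\rho\int_1^y\chi(v)v^{-1}\dd v)$. Then $P$ is Lipschitz and $yP''=\rho\chi|P'|$. The function $Q(y)=P(y)+yP'(y)/n$ is bounded above. It is strictly increasing on $[1-\varepsilon,1+\varepsilon]$, since $nQ'=(\rho\chi-n-1)|P'|$.

Take $X_0=T=r=h=1$, $c=Q(1)>0$ and $\alpha=\beta=\delta\leq\varepsilon$. The symmetric profile $\nu^i=K/n$ solves \eqref{eq:FB} if and only if
\begin{equation}\label{eq:sym}
\beta'K=\big(\U[Q(X)]-\alpha\big)^+,\qquad\beta'=\beta(n+1)/n .
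\end{equation}
One solution is $K\equiv0$, because $Q(\e^{-\delta t})\leq c$.

For a second one, maximize \eqref{eq:potential} with $f=Q$, $a=1$, $\beta'$ in place of $\beta$, and $M\geq\varepsilon$ as large as in that proof. The functional is weakly upper semicontinuous, because $k\mapsto z$ is compact from $L^2$ to $C[0,T]$. So a maximizer exists, and as before it solves \eqref{eq:sym}. As $\delta\to0$, the value at $k\equiv0$ tends to $0$, while the value at $k\equiv\varepsilon$ tends to
\[
\int_0^1\e^{-t}\int_1^{1+\varepsilon t}\big(Q(y)-c\big)\dd y\dd t>0 .
\]
For small $\delta$, the maximizer is therefore not zero.

In both solutions, the rivals of any producer hold a capacity $Y\geq N(1-\varepsilon)/n$ at all times. For such $Y$, \eqref{eq:eps} gives
\[
\partial_x^2\big(xP(x+Y)\big)=|P'(x+Y)|\Big(\rho\chi(x+Y)\frac x{x+Y}-2\Big)\leq0,\qquad x\geq0 .
\]
Each $J_i$ is thus concave in $\nu^i$, so both solutions are Nash equilibria.
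\end{proof}

In this example the homogeneous system of \cite{HLS} has a unique solution, so that approximation can hide multiple equilibria of the game.

\subsection{Connection to the homogeneous system}

The homogeneous system nevertheless gives the right total capacity for large $N$, even if one producer initially owns the whole market.

\begin{proposition}\label{prop:limit}
Suppose that $0<\ell\leq|P'_t|\leq L$ on $I$, and let $\hat X=\hat X[X_0]$. Every solution of \eqref{eq:FB} satisfies, almost surely,
\[
\sup_{t\leq T}|X_t-\hat X_t|\leq\Big(1+\frac L\ell\Big)\e^{\delta T}\,\frac{X_0+\bar k/\delta}{N+1}.
\]
\end{proposition}

\begin{proof}
Let $\varepsilon=(X_0+\bar k/\delta)/(N+1)$. By Lemma \ref{lem:rank}, $0\leq x^0\leq\varepsilon$, and $z^0=X+x^0$ is driven by $f=P(X)+x^0P'(X)$. Both $X$ and $\hat X$ take values in $I$.

Where $z^0-\hat X>\varepsilon$, we have $X>\hat X$ and so $f\leq P(\hat X)$. Lemma \ref{lem:comp}$(i)$ with $b=\varepsilon\e^{\delta T}$ gives $z^0-\hat X\leq\varepsilon\e^{\delta T}$. Where $\hat X-z^0>\varepsilon L/\ell$, we have $P(\hat X)\leq P(X)-L\varepsilon\leq f$. In the same way, $\hat X-z^0\leq\varepsilon\e^{\delta T}L/\ell$. The claim follows from $0\leq z^0-X\leq\varepsilon$.
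\end{proof}

\subsection{Linear price function}\label{sec:linear}

Consider the deterministic model with $P(y)=d_1-d_2y$, where $d_1,d_2>0$. A linear price equals its tangent, so $F^i(z)=P(z^i)$ and the equations of Lemma \ref{lem:rank} decouple.

\begin{corollary}\label{cor:linear}
For a linear price, the unique Nash equilibrium is
\[
x^i_t=\frac{\hat X_t[a_i]}{i+2}-\sum_{j>i}\frac{\hat X_t[a_j]}{(j+1)(j+2)},\qquad a_i=x^i_0+\sum_{j=0}^N\max(x^i_0,x^j_0).
\]
With $\hat X=\hat X[X_0]$, its total capacity satisfies
\[
\frac{\hat X_t-X_0\e^{-\delta t}}{N+2}\leq\hat X_t-X_t\leq\frac{\hat X_t}{N+2}.
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} applies, and $z^i=\hat X[a_i]$. The formula follows from \eqref{eq:tail} and the definition of $R$. Lemma \ref{lem:comp}$(i)$ gives $0\leq z^i_t-\hat X_t\leq(a_i-X_0)\e^{-\delta t}$. Multiply by $w_i$ and sum over $i$, using $\sum_iw_i(a_i-X_0)=X_0/(N+2)$.
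\end{proof}

The order $1/N$ in Proposition \ref{prop:limit} is thus exact for a linear price whenever the homogeneous solution installs any capacity.

The formula also shows that a large producer may wait before investing. Producer $i$ installs exactly when the costate $U$ of $\hat X[a_i]$ exceeds $\alpha$. Suppose that $h(d_1-c)>(r+\delta)\alpha$ and $d_2a_i\geq2(d_1-c)$. The bound $\hat X_t[a_i]\geq a_i\e^{-\delta t}$ gives $U_0\leq0$ for every $T$, so the producer is idle at first. If it stayed idle throughout, $U_{T/2}$ would be close to $h(d_1-c)/(r+\delta)>\alpha$ for large $T$, a contradiction.

\section{A continuum of producers}\label{sec:mfg}

We turn to the deterministic MFG of \cite[Section 4]{HLS}. Let $m_0$ be a probability measure on $[0,\infty)$ with finite positive mean. We label producers by $\theta\in(0,1)$, let $x^\theta_0$ be the $\theta$-quantile of $m_0$, and write $\langle\cdot\rangle$ for the integral over $\theta$. An \emph{equilibrium} is a bounded measurable family $\nu^\theta_t\geq0$, with $\dot x^\theta=-\delta x^\theta+\nu^\theta$, such that almost every $\nu^\theta$ maximizes
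\begin{equation}\label{eq:mfg}
\int_0^T\e^{-rt}\Big(h\big(P(x_t+Y_t)-c\big)x_t-\nu_t(\alpha+\beta\nu_t+\beta K_t)\Big)\dd t
\end{equation}
from the initial capacity $x_0^\theta$, with $Y=N\langle x\rangle$ and $K=N\langle\nu\rangle$ held fixed. This is the equilibrium that \cite{HLS} describe by Hamilton--Jacobi--Bellman and Fokker--Planck equations. We work with trajectories, so $m_0$ need not have a density.

\subsection{Theoretical results}

\begin{theorem}\label{thm:mfg}
Let $N\geq2$. Suppose that $P$ is $C^2$ and convex, that $P'<0$, and that $yP(y)$ is concave. Then, for every $T$ and every $m_0$ with finite positive mean, there is exactly one equilibrium, up to null sets.
\end{theorem}

Write $D=|P'|$. The hypotheses say that $0\leq yP''\leq2D$; equivalently, $D$ is non-increasing and $y^2D(y)$ is non-decreasing. Marginal revenue is $g(x,y)=P(x+y)+xP'(x+y)$. Put
\[
A=-\partial_xg,\qquad B=-\partial_yg,\qquad\sigma=x/y,\qquad d=D(y),\qquad\mu=D(x+y)/d .
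\]
Since $0\leq xP''(x+y)\leq2\mu d\sigma/(1+\sigma)$, we have
\begin{equation}\label{eq:AB}
\frac1{(1+\sigma)^2}\leq\mu\leq1,\qquad\frac{2\mu d}{1+\sigma}\leq A\leq2d,\qquad\mu d\,\frac{1-\sigma}{1+\sigma}\leq B\leq d .
\end{equation}
In particular \eqref{eq:mfg} is strictly concave in $\nu$. By \eqref{eq:dual}, equilibria are characterized by
\begin{equation}\label{eq:mfgfoc}
2\beta\nu^\theta=(v^\theta)^+,\qquad v^\theta=\U[g^\theta]-\alpha-\beta K,\qquad g^\theta=g(x^\theta,Y).
\end{equation}
Lemma \ref{lem:comp}$(i)$, with $2\beta$ in place of $\beta$, shows that $x^\theta$ is non-decreasing in $\theta$. Hence $g^\theta$, $v^\theta$ and $\nu^\theta$ are non-increasing in $\theta$.

Consider two equilibria, and mark the second with a tilde. Write $\Delta$ for the second minus the first, and put $\xi=\Delta x$ and $\eta=\Delta Y=N\langle\xi\rangle$. By the ordering of the rates, $\tilde x^\theta_t-\tilde x^{\theta'}_t\leq x^\theta_0\e^{-\delta t}\leq x^\theta_t$ for all $\theta'$. Averaging over $\theta'$, and exchanging the two equilibria, gives
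\begin{equation}\label{eq:apriori}
-Y/N\leq\xi^\theta\leq\tilde Y/N .
\end{equation}

Displacement monotonicity would require $\langle\xi\,\Delta g\rangle\leq0$ for all pairs of capacity profiles. This fails for $P(y)=1/y$. To see it, let $(x,\tilde x)$ equal $(\frac1{N\varepsilon},\frac1{4N\varepsilon})$ on a set of measure $\varepsilon$ and $(0,\frac1{4N})$ elsewhere, and let $\varepsilon\to0$. The same pair violates the Lasry--Lions condition. We compensate with the weight
\[
H^\theta=\frac{W^\theta+\tilde W^\theta}{Y+\tilde Y},\qquad W^\theta=N\int_0^\theta(g^{\theta'}-g^\theta)\dd\theta'\geq0,
\]
which measures how far the marginal revenue of producer $\theta$ falls below that of smaller rivals. The first lemma is the Hardy-type inequality, and the second shows that the weight is large enough.

\begin{lemma}\label{lem:hardy}
For almost every $\theta$,
\[
h\int_0^T\e^{-rt}H^\theta_t(\xi^\theta_t)^2\dd t\leq\int_0^T\e^{-rt}\Delta v^\theta_t\,\Delta\nu^\theta_t\dd t .
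\]
\end{lemma}

\begin{proof}
We omit $\theta$, and mark the quantities of a producer $\theta'<\theta$ with a prime. Since rates are non-increasing in $\theta$, we have $N\theta|\Delta\nu|\leq K+\tilde K$. So $q=(\Delta\nu)^2/(K+\tilde K)$ is bounded, with the convention $0/0=0$. We have $\e^{\delta t}\xi_t=\int_0^t\e^{\delta s}\Delta\nu_s\dd s$ and $\int_0^t\e^{\delta s}(K_s+\tilde K_s)\dd s\leq\e^{\delta t}(Y_t+\tilde Y_t)$. The Cauchy--Schwarz inequality therefore gives
\[
\frac{\xi_t^2}{Y_t+\tilde Y_t}\leq\int_0^t\e^{-\delta(t-s)}q_s\dd s .
\]
Multiply by $h\e^{-rt}(W_t+\tilde W_t)$ and integrate. By \eqref{eq:dual},
\[
h\int_0^T\e^{-rt}H\xi^2\dd t\leq\int_0^T\e^{-rt}q\,\Sigma\dd t,\qquad\Sigma=N\int_0^\theta(v'-v+\tilde v'-\tilde v)\dd\theta' .
\]

It remains to prove $q\Sigma\leq\Delta v\,\Delta\nu$ where $\Delta\nu\neq0$. By symmetry, assume $\Delta\nu>0$, so that $\tilde v>0$. Let $\tau=2\beta\Delta\nu/\Delta v\in(0,1]$. We claim that
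\[
\tau(v'-v+\tilde v'-\tilde v)\leq(v')^++(\tilde v')^+ .
\]
If $v\geq0$, then $\tau=1$ and this is clear. If $v<0$, then $-\tau v=(1-\tau)\tilde v$. The left side is then $\tau v'+(1-\tau)\tilde v+\tau(\tilde v'-\tilde v)$, which is at most $(v')^++\tilde v'$ because $\tilde v'\geq\tilde v>0$. Integrating the claim over $\theta'$ gives $\tau\Sigma\leq2\beta(K+\tilde K)$. Hence $q\Sigma\leq2\beta(\Delta\nu)^2/\tau=\Delta v\,\Delta\nu$.
\end{proof}

\begin{lemma}\label{lem:static}
At every time, $\langle\xi\,\Delta g\rangle\leq\langle H\xi^2\rangle$.
\end{lemma}

\begin{proof}
\emph{Step 1: only producers larger than the aggregate contribute.} For $\sigma>0$, \eqref{eq:AB} gives
\[
\frac{(d-B)^2}{4\sigma d}-A\leq d\bigg[\frac1{4\sigma}\Big(1-\mu\frac{1-\sigma}{1+\sigma}\Big)^2-\frac{2\mu}{1+\sigma}\bigg].
\]
The bracket is convex in $\mu$, and negative at $\mu=1$. At $\mu=(1+\sigma)^{-2}$ it equals
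\[
\frac{\sigma^3(\sigma+3)^2-8\sigma-8}{4(1+\sigma)^6}.
\]
This is non-positive for $\sigma\leq1$. For $\sigma>1$ it is at most $\frac1{12}$, because then
\[
(1+\sigma)^6-3\sigma^3(\sigma+3)^2\geq\sigma^2(\sigma^2-7\sigma+15)>0 .
\]
Young's inequality, applied to $(d-B)\eta\xi$, now yields
\begin{equation}\label{eq:young}
-A\xi^2-B\eta\xi\leq\frac d{12}\mathbf 1_{\{\sigma>1\}}\xi^2+d\sigma\eta^2-d\eta\xi .
\end{equation}
This also holds for $\sigma=0$, where $B=d$.

Apply \eqref{eq:young} at $(x_\lambda,Y_\lambda)=(x+\lambda\xi,Y+\lambda\eta)$ for $\lambda\in[0,1]$. The last two terms cancel on averaging over $\theta$, since $\langle\sigma\rangle=1/N$ and $\langle\xi\rangle=\eta/N$. Integrating over $\lambda$, we obtain
\[
\langle\xi\,\Delta g\rangle\leq\frac1{12}\langle\Lambda\xi^2\rangle,\qquad\Lambda=\int_0^1D(Y_\lambda)\mathbf 1_{\{x_\lambda>Y_\lambda\}}\dd\lambda .
\]
It thus suffices to show, for each producer, that
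\begin{equation}\label{eq:goal}
(Y+\tilde Y)\Lambda\leq12(W+\tilde W).
\end{equation}

\emph{Step 2: lower bounds on $W$.} Consider a producer with capacity $x>Y$. By Markov's inequality, the rivals with capacity $x'\leq Y$ have mass at least $1-1/N$. For them, \eqref{eq:AB} gives
\[
g(x',Y)-g(Y,Y)\geq YD(Y)\big((1+x'/Y)^{-2}-\tfrac14\big).
\]
The right side is negative for the other rivals, and $\langle x'/Y\rangle=1/N$. By Jensen's inequality,
\[
W\geq N\big((1+\tfrac1N)^{-2}-\tfrac14\big)YD(Y)+(N-1)\big(g(Y,Y)-g(x,Y)\big).
\]
As $N\geq2$, the first coefficient is at least $\frac7{18}>\frac13$, and the second is at least $1$. Since $D$ is non-increasing, we also have $P(Y)-g(Y,Y)\leq2YD(Y)$ and
\[
P(Y)-g(x,Y)=\int_Y^{Y+x}D(y)\dd y+xD(Y+x)\geq\int_Y^{2x}D(y)\dd y .
\]
Therefore
\begin{equation}\label{eq:W}
x>Y\quad\Longrightarrow\quad3W\geq YD(Y)\quad\text{and}\quad6W\geq\int_Y^{2x}D(y)\dd y .
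\end{equation}
The same holds for the second equilibrium.

\emph{Step 3: proof of \eqref{eq:goal}.} By symmetry, assume $Y\leq\tilde Y$. We may suppose $\Lambda>0$, so that $x>Y$ or $\tilde x>\tilde Y$.

First let $\tilde Y\leq3Y$. The bound $D(Y_\lambda)\leq D(Y)$ gives $(Y+\tilde Y)\Lambda\leq4YD(Y)$. The bound $D(Y_\lambda)\leq D(\tilde Y)\tilde Y^2/Y_\lambda^2$ gives $\Lambda\leq D(\tilde Y)\tilde Y/Y$, and so $(Y+\tilde Y)\Lambda\leq4\tilde YD(\tilde Y)$. Whether $x>Y$ or $\tilde x>\tilde Y$, \eqref{eq:goal} follows from \eqref{eq:W}.

Now let $\tilde Y>3Y$. By \eqref{eq:apriori}, $x_\lambda\leq x+\lambda\tilde Y/2\leq x+Y_\lambda/2$. Hence $x_\lambda>Y_\lambda$ implies $Y_\lambda<2x$. In particular $\tilde x>\tilde Y$ implies $x>Y$, so $x>Y$ in either case. Substituting $y=Y_\lambda$ and using \eqref{eq:W},
\[
(Y+\tilde Y)\Lambda\leq\frac{\tilde Y+Y}{\tilde Y-Y}\int_Y^{2x}D(y)\dd y\leq12W .\qedhere
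\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mfg}]
Let $Y_0=N\langle x_0\rangle$. By \eqref{eq:AB}, $g$ is Lipschitz on $\{x\geq0,\ y\geq Y_0\e^{-\delta T}\}$, and it is at most $P(Y_0\e^{-\delta T})$ there.

\emph{Uniqueness.} The differences $\xi$ and $\Delta g$ are bounded. By \eqref{eq:dual} and \eqref{eq:mfgfoc},
\[
h\int_0^T\e^{-rt}\langle\xi\,\Delta g\rangle\dd t=\int_0^T\e^{-rt}\Big(\langle\Delta v\,\Delta\nu\rangle+\frac\beta N(\Delta K)^2\Big)\dd t .
\]
By Lemmas \ref{lem:static} and \ref{lem:hardy}, the left side is at most $\int_0^T\e^{-rt}\langle\Delta v\,\Delta\nu\rangle\dd t$. Hence $K=\tilde K$, and then $Y=\tilde Y$. Strict concavity of \eqref{eq:mfg} gives $\nu=\tilde\nu$.

\emph{Existence.} Fix $M>h(P(Y_0\e^{-\delta T})-c)^+/(\beta(r+\delta))$. Let $\mathcal Y$ be the set of Lipschitz paths starting from $Y_0$ with $0\leq\dot Y+\delta Y\leq NM$. It is convex and compact in $C[0,T]$. For $Y\in\mathcal Y$, maximize over families $0\leq\nu^\theta_t\leq M$ the functional
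\[
\int_0^T\e^{-rt}\bigg(\Big\langle h\int_{x_0\e^{-\delta t}}^{x_t}\big(g(y,Y_t)-c\big)\dd y-\alpha\nu_t-\beta\nu_t^2\Big\rangle-\frac{\beta N}2\langle\nu_t\rangle^2\bigg)\dd t .
\]
Since $m_0$ has finite mean, it is finite and $L^2$-continuous on this set. It is strongly concave in $\nu$, uniformly in $Y$, and Lipschitz in $Y$, uniformly in $\nu$. It therefore has a unique maximizer, which depends continuously on $Y$ in $L^2$. As in Proposition \ref{prop:scalar}, the bound $M$ is not attained, and
\[
2\beta\nu^\theta=\big(\U[g(x^\theta,Y)]-\alpha-\beta N\langle\nu\rangle\big)^+ .
\]
The map $Y\mapsto N\langle x\rangle$ is continuous from $\mathcal Y$ to itself. By Schauder's theorem it has a fixed point, which solves \eqref{eq:mfgfoc}.
\end{proof}

\subsection{Linear price function}

For a linear price, \cite[Section 4.3]{HLS} approximate the equilibrium by a quadratic ansatz and by finite differences. The change of variables of Section \ref{sec:het} gives it exactly.

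\begin{corollary}\label{cor:linearmfg}
Let $P(y)=d_1-d_2y$ and $N\geq2$. Put $a_\theta=(2+N\theta)x^\theta_0+N\int_\theta^1x^{\theta'}_0\dd\theta'$. The equilibrium is
\[
x^\theta_t=\frac{\hat X_t[a_\theta]}{2+N\theta}-N\int_\theta^1\frac{\hat X_t[a_{\theta'}]}{(2+N\theta')^2}\dd\theta' .
\]
\end{corollary}

\begin{proof}
Let $z^\theta=(2+N\theta)x^\theta+N\int_\theta^1x^{\theta'}\dd\theta'$. Since $g^\theta=d_1-d_2(2x^\theta+Y)$, we have $P(z^\theta)=g^\theta-W^\theta/2$. Using $2\beta K=N\langle v^+\rangle$, we find
\[
\U[P(z^\theta)]-\alpha=\Big(1+\frac{N\theta}2\Big)v^\theta+\frac N2\int_0^\theta(v^{\theta'})^-\dd\theta'+\frac N2\int_\theta^1(v^{\theta'})^+\dd\theta' .
\]
If $v^\theta\geq0$, the right side equals $\beta(\dot z^\theta+\delta z^\theta)$. If $v^\theta<0$, it is at most $v^\theta$, and $\dot z^\theta+\delta z^\theta=0$. Hence $z^\theta=\hat X[a_\theta]$. The formula follows by integrating
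\[
\frac{z^\theta}{(2+N\theta)^2}=-\frac{\partial}{\partial\theta}\bigg(\frac1{2+N\theta}\int_\theta^1x^{\theta'}\dd\theta'\bigg).\qedhere
\]
\end{proof}

The argument at the end of Section \ref{sec:linear} applies with $a_\theta$ in place of $a_i$. A producer can thus leave the non-installation region, contrary to the description given with \cite[Proposition 4.1]{HLS}.

\section{Conclusion}\label{sec:end}

Under the curvature conditions above, heterogeneous initial capacities are compatible with a unique equilibrium, both in the finite game and in its continuum version. For a linear price, computing that equilibrium only requires solving the homogeneous system from different initial values.

Several questions remain open. Proposition \ref{prop:sharp} uses a convex price, and we do not know the best lower bound on $P''$ in Assumption \ref{ass:main}. Theorem \ref{thm:mfg} is limited to convex prices and to $N\geq2$. All our results for the finite game concern open-loop strategies. Finally, the proofs use the fact that producers keep their ranks. Common price shocks preserve ranks, but the idiosyncratic capacity shocks of \cite[Section 5]{HLS} do not, and that case is not covered here.

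\end{document}
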